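\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\title{Ultrahigh dimensional expectile regression with variance heterogeneity:\\ optimal rates when the errors have no variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Yan and Zhang proved that robust expectile regression estimates a $q$-sparse vector at the rate $\sqrt{q\log p/n}$ if the errors have $k>2$ moments. For $k<2$, the known bounds for skewed heteroscedastic errors have the slower exponent $1-1/k$. We show that this loss is avoidable in their variance heterogeneity model $\epsilon=\sigma(\x)\eta$, even if $\sigma$ is an arbitrary unknown nonnegative square integrable function of all covariates and $\eta$ is skewed and has no density. For centered covariates we attain the rate $\sqrt{q\log(ep/q)/n}$ with only a first moment. For general covariates the minimax rate at confidence $1-\delta$ and $1<k\le2$ is
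\[
\sqrt{q\log(ep/q)/n}+\{\log(1/\delta)/n\}^{1-1/k},
\]
so the heavy-tailed term does not involve the dimension. The dependence on the expectile level and on the moment bound is sharp for centered covariates, and sharp up to a logarithm of the level in general. The estimator requires $O(n)$ convex programs and pairwise tests between their solutions. It retains the rate of Zhao, Yan and Zhang under their conditions when the scale model fails.
\end{abstract}

\section{Introduction}

Expectile regression, due to Aigner et al.\ (1976) and Newey and Powell (1987), weights positive and negative squared residuals differently. It is used mainly when the spread of the response changes with the covariates. Gu and Zou (2016) developed its high-dimensional theory for sub-Gaussian errors. Heavier tails call for a modified loss.

Zhao, Yan and Zhang (2019), abbreviated ZYZ below, studied a linear model with $p$ centered covariates and $q$ nonzero coefficients. They described heterogeneity by errors of the form $\epsilon=\sigma(\x)\eta$, truncated the asymmetric square loss on both sides, and added a folded concave penalty. Their main theorem gives the rate $\sqrt{q\log p/n}$. It assumes a bounded conditional moment of order $k>2$, sub-Gaussian covariates, and $n\gtrsim R^2\log p$ for a bound $R$ on the $\ell_1$ norm of the coefficients. Man et al.\ (2024) reached this rate with $k=2$ and sub-exponential covariates, and proved oracle rates for strong signals.

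Below two moments the exponent changes. For mean regression, Sun et al.\ (2020) obtained the rate $\sqrt q(\log p/n)^{1-1/k}$, and Zhou et al.\ (2026) obtained the same exponent for heavy-tailed designs. Tajdini et al.\ (2026) and Li and Neykov (2026) are other recent studies of optimal regression with heavy tails. Two special cases are known to escape the slower exponent. With symmetric errors, truncation creates no bias (Loh, 2017). With errors independent of the covariates, it biases only the intercept (Wang et al., 2021). Neither argument covers skewed heteroscedastic errors, which are the case of interest for expectiles.

In this paper we determine the optimal rate in the variance heterogeneity model. We impose no smoothness, sparsity or boundedness on $\sigma$, and we never estimate it. For a fixed level and moment bound, the results are as follows.
\begin{enumerate}
\item With centered covariates, as in ZYZ, the rate $\sqrt{q\log(ep/q)/n}$ holds whenever $\eta$ is integrable. This is the condition under which the expectile is defined.
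\item With general covariates, for instance with an intercept, the only additional term for $1<k<2$ is $\{\log(1/\delta)/n\}^{1-1/k}$. This is the cost of estimating a single mean.
\item Both rates are minimax optimal. No estimator attains them under conditional moment assumptions alone when $k<2$.
\end{enumerate}

Our starting point is that homogeneous scores commute with scale. Yao and Tong (1996) used this to identify expectiles with quantiles in location-scale models. We use the square root score, which defines the $L^{3/2}$-quantiles (Breckling and Chambers, 1988; Chen, 1996). Daouia et al.\ (2019) used $L^p$-quantiles to estimate extreme expectiles of a heavy-tailed variable. The difficulty in regression is that the correct asymmetry of this score is unknown, and that a wrong asymmetry gives a misspecified, possibly dense, problem. We resolve it by testing between fitted hyperplanes that cross. The fits that remain form an essentially one-dimensional set. We choose among them by a tournament of the kind developed by Birg\'e (2006) and Lugosi and Mendelson (2020). The analysis of each single fit uses standard Lasso arguments, with the smaller penalty level of Bellec et al.\ (2018).

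Section 2 presents the losses, the regularized fits and the algorithm. Section 3 states the upper and lower bounds. All proofs are in the Appendix.

\section{Methodology}

\subsection{Robust Asymmetric Loss}

Write $s_\pm=\max(\pm s,0)$ and $[s]_B=\max\{-B,\min(s,B)\}$. Fix $\alpha\in(0,1)$ and let $\ua=\min(\alpha,1-\alpha)$. Up to a constant factor, the derivative of the asymmetric square loss is
\[
\xi(s)=\frac{s_+}{1-\alpha}-\frac{s_-}{\alpha}.
\]
Its slopes lie in $[1,1/\ua]$. The expectile $m_\alpha(y)$ of an integrable variable $y$ is the root $m$ of $\E\xi(y-m)=0$. In particular,
\begin{equation}\label{bal}
m_\alpha(y)=0\quad\Longleftrightarrow\quad \E y_+=(1-\alpha)\E|y|\ \text{ and }\ \E y_-=\alpha\E|y|.
\end{equation}
The clipped score $[\xi]_B$ corresponds to the robust loss of ZYZ with truncation points $C_u=(1-\alpha)B$ and $C_l=-\alpha B$.

We also use the family of scores
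\[
h_a(s)=(1+a_+)\sqrt{s_+}-(1+a_-)\sqrt{s_-},\qquad a\in\R.
\]
They are increasing in $s$ and nondecreasing in $a$, and they satisfy
\begin{equation}\label{hom}
h_a(\sigma s)=\sqrt\sigma\,h_a(s)\quad(\sigma\ge0),\qquad |h_a(s)-h_b(s)|\le|a-b|\sqrt{|s|}.
\end{equation}
A value of $a$ that centers $h_a(\eta)$ therefore centers $h_a(\sigma\eta)$ for every $\sigma\ge0$. Moreover, $h_a(\eta)$ has a variance as soon as $\eta$ has a mean.

\subsection{Regularized Framework}

We observe $2n$ independent copies $(Y_i,\x_i)$ of
\[
Y=\x^\top\bb^*+\epsilon,\qquad m_\alpha(\epsilon\mid\x)=0,
\]
where the support $A$ of $\bb^*\in\R^p$ has at most $q$ elements, $1\le q\le p$. Let $\Pn$ denote the average over the first $n$ observations. The other $n$ are used only in the last step of the algorithm.

The conditions in Section 3 involve a moment order $k>1$, a moment bound $M_k\ge1$, and design constants $\kappa_l,\kappa_0$. For $0<\delta\le e^{-1}$, put
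\begin{gather*}
t=\log(1/\delta),\qquad d=q\log(ep/q)+t,\qquad \gamma=\min\{1/2,\,1-1/k\},\\
H=(M_k/\ua^k)^{1/(k-1)},\qquad N=n/H,\qquad r_n=\sqrt{d/N},\qquad s_n=(d/N)^\gamma .
\end{gather*}
Note that $H\ge1/\ua\ge2$. The number $N$ is the effective sample size. It is proportional to $n$ when $\alpha$, $k$ and $M_k$ are fixed.

In the algorithm and the upper bounds, $c_0,K,K_1,K_2,\dots$ are positive constants that depend only on $\kappa_l$ and $\kappa_0$. The numbered ones are fixed in the Appendix, while $K$ may change between occurrences. We also set
\[
c_1=\sqrt{\kappa_l}/4,\qquad c_2=\kappa_l^2/(48\kappa_0^4),\qquad c_3=c_1c_2/4 .
\]

For a continuous nondecreasing score $g$ with $g(0)=0$ and a number $r>0$, let
\begin{equation}\label{lasso}
\hat\bb(g,r)\in\mathop{\arg\min}_{\bb\in\R^p}\Big\{\Pn\int_0^{Y-\x^\top\bb}g(s)\,ds+\frac{4K_1r}{\sqrt q}\|\bb\|_1\Big\}.
\end{equation}
This problem is convex and coercive. On the grid $\mathcal G=r_n\mathbb Z\cap[-H,H]$ we define
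\[
g_a=[h_a]_{r_nn/d},\qquad \hat\bb_a=\hat\bb(g_a,r_n).
\]
As a safeguard against failure of the scale model, we also compute the robust expectile Lasso
\[
g_E=[\xi]_{s_nn/d},\qquad \hat\bb_E=\hat\bb(g_E,s_n).
\]
If $r_n\le1$, then $H\le n$ and $|\mathcal G|\le2\sqrt{Hn/d}+1\le2n+1$.

\subsection{Optimization Algorithm}

For each $\x$, the root $m$ of $\E\{h_a(Y-m)\mid\x\}=0$ is nondecreasing in $a$. Suppose that $a<b$ but $\x^\top\hat\bb_a$ is well above $\x^\top\hat\bb_b$ on a substantial set. Then the two fits cannot both describe these roots, and the residuals on that set tell us which one to reject.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Fitting.} Compute $\hat\bb_a$ for $a\in\mathcal G$. Discard $a$ if the absolute values of all but the $q$ largest coordinates of $\hat\bb_a$ (in absolute value) sum to more than $K_2\sqrt q\,r_n$.

\item \emph{Screening.} For each pair $a<b$ kept in Step 1, let $\bu=\hat\bb_a-\hat\bb_b$. The pair \emph{crosses} if
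\[
\|\bu\|_2>K_3r_n\quad\text{and}\quad\Pn(\x^\top\bu)_+\ge c_3\|\bu\|_2 .
\]
For each crossing pair compute
\[
T_{ab}=\Pn\Big[(\x^\top\bu)_+\;g_a\big(Y-\x^\top(\hat\bb_a+\hat\bb_b)/2\big)\Big].
\]
Mark $b$ if $T_{ab}>0$, and mark $a$ otherwise. The kept values that are never marked are the \emph{survivors}. Let $\tilde\bb$ be the fit of the smallest survivor, or zero if there is none.

\item \emph{Calibration.} Let $\mathcal C$ consist of $\hat\bb_E$ and the fits of all survivors. Put $\rho=K_3r_n+(t/N)^\gamma$, and choose a maximal subset $\mathcal C'\subset\mathcal C$ whose pairwise distances exceed $\rho$. Each pair $\bb,\bb'$ in $\mathcal C'$ plays one match, as follows.

Let $\bu=\bb'-\bb$ and $D=\|\bu\|_2$. Let $\nu$ be the number of points of $\mathcal C'$ within distance $D$ of $\bb$ or of $\bb'$. From the second half of the sample form $J=\lceil t+2\log(2\nu)\rceil$ disjoint blocks of size $\lfloor n/J\rfloor$. On each block average
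\[
Z=w(\x)\,\xi\big(Y-\x^\top(\bb+\bb')/2\big),\qquad w(\x)=\operatorname{sgn}(\x^\top\bu)\,\I(|\x^\top\bu|\ge2c_1D).
\]
Then $\bb$ wins if more than half of the averages are negative, and $\bb'$ wins if more than half are positive. In any other case the winner is chosen by a fixed rule.

Let $\operatorname{rad}(\bb)$ be the largest distance from $\bb$ to a point that beats it, or zero if there is none. Output a minimizer $\hat\bb$ of $\operatorname{rad}$ over $\mathcal C'$.
\end{enumerate}

\section{Main Results}

We consider two alternative conditions on the errors and one condition on the covariates.

\begin{condition}[Variance heterogeneity]\label{Cs}
$\epsilon=\sigma(\x)\eta$, where $\sigma\ge0$ is measurable with $\E\sigma(\x)^2\le1$, and $\eta$ is independent of $\x$ with $m_\alpha(\eta)=0$, $\E|\eta|=1$ and $\E|\eta|^k\le M_k$.
\end{condition}

\begin{condition}[Conditional moments]\label{Cg}
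$\E(|\epsilon|\mid\x)\le1$ and $\E(|\epsilon|^k\mid\x)\le M_k$.
\end{condition}

\begin{condition}[Design]\label{Cx}
For every unit vector $\bu$, $\E(\x^\top\bu)^2\ge\kappa_l>0$ and $\E\exp(|\x^\top\bu|/\kappa_0)\le2$.
\end{condition}

The equality $\E|\eta|=1$ fixes how scale is shared between $\sigma$ and $\eta$, so $M_k$ bounds a ratio of moments. The bound $\E\sigma(\x)^2\le1$ fixes the unit of the response. If instead $\E\sigma(\x)^2\le\bar\sigma^2$, one applies the method to $Y/\bar\sigma$, and all error bounds are multiplied by $\bar\sigma$. After such a rescaling, the assumptions of ZYZ imply Conditions \ref{Cg} and \ref{Cx}.

Under Condition \ref{Cs}, define
\[
V=\max\Big\{\frac{\E\eta_+}{(\E\sqrt{\eta_+})^2},\ \frac{\E\eta_-}{(\E\sqrt{\eta_-})^2}\Big\}.
\]
By \eqref{bal}, $V$ is finite without any moment beyond the first. The first theorem shows that one of the scores $g_a$ has small bias and bounded variance simultaneously. It uses $M_k$ only through the inequality $V\le H$.

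\begin{theorem}[\textbf{Approximation Error Bound}]\label{T1}
Suppose Condition \ref{Cs} holds and $r_n\le1$. Then $V\le H$, and there is a nonrandom $a^\circ\in\mathcal G$ such that
\[
|\E\{g_{a^\circ}(\epsilon)\mid\x\}|\le r_n\{\sqrt{\sigma(\x)}+5\sigma(\x)\},\qquad \E\{g_{a^\circ}(\epsilon)^2\mid\x\}\le5H\sigma(\x).
\]
\end{theorem}

The value $a^\circ$ depends on the unknown law of $\eta$. The next theorem shows that screening keeps it, and that the surviving fits are indexed by a single linear functional.

\begin{theorem}[\textbf{Estimation Error Bound}]\label{T2}
Suppose Condition \ref{Cx} holds and $r_n\le c_0$.
\begin{enumerate}
\item[(i)] Under Condition \ref{Cs}, with probability at least $1-3\delta$, $a^\circ$ is a survivor and $\|\hat\bb_{a^\circ}-\bb^*\|_2\le K_2r_n$.
\item[(ii)] Under Condition \ref{Cg}, if $s_n\le c_0$, then $\|\hat\bb_E-\bb^*\|_2\le K_2s_n$ with probability at least $1-3\delta$.
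\item[(iii)] The events in (i) and (ii) can be chosen so that the following also holds on them. Any survivors $a<b$ with $D=\|\hat\bb_b-\hat\bb_a\|_2>K_3r_n$ satisfy
\begin{equation}\label{line}
5c_3D\le\Pn\x^\top(\hat\bb_b-\hat\bb_a)\le(\kappa_0+c_3)D .
\end{equation}
If $\E\x=0$, there is no such pair.
\end{enumerate}
\end{theorem}

These two theorems lead to our main result.

\begin{theorem}[\textbf{Statistical Error Bound}]\label{T3}
Suppose Condition \ref{Cx} holds and $r_n\le c_0$. Each of the following bounds holds with probability at least $1-4\delta$.
\begin{enumerate}
\item[(i)] Under Condition \ref{Cs}, if $\E\x=0$, then
\[
\|\tilde\bb-\bb^*\|_2\le K\sqrt{\frac{q\log(ep/q)+\log(1/\delta)}{N}} .
\]
The moment of order $k$ can be dropped here. For integrable $\eta$, the bound holds with $N=n/H$ when Steps 1 and 2 are run with any $H\ge\max(V,1/\ua)$.
\item[(ii)] Under Condition \ref{Cs}, whatever the mean of $\x$,
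\[
\|\hat\bb-\bb^*\|_2\le K\log(e/\ua)\Bigg\{\sqrt{\frac{q\log(ep/q)}{N}}+\Big(\frac{\log(1/\delta)}{N}\Big)^{\gamma}\Bigg\}.
\]
\item[(iii)] Under Condition \ref{Cg}, if $s_n\le c_0$, the same estimator satisfies
\[
\|\hat\bb-\bb^*\|_2\le K\log(e/\ua)\Big(\frac{q\log(ep/q)+\log(1/\delta)}{N}\Big)^{\gamma}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are the new rates. Part (iii) shows that $\hat\bb$ also attains the rate of ZYZ under their assumptions, with $\log(ep/q)$ in place of $\log p$ and with no restriction on $\|\bb^*\|_1$.

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{T4}
For each $k>1$ there are $M_0,c>0$, depending only on $k$, with the following property. Let $M_k\ge M_0$, $p\ge4$, $q<p$, $\delta\le1/16$ and $N\ge d\log(eH)$. In each case below, for every estimator there is a model of the stated kind in which its $\ell_2$ error is at least $cR_n$ with probability at least $\delta$.
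\begin{enumerate}
\item[(i)] Condition \ref{Cs} holds, $\x\sim\mathcal N(0,I_p)$, and $R_n=\sqrt{d/N}$.
\item[(ii)] Condition \ref{Cs} holds, $\x$ consists of an intercept and $p-1$ independent standard normal variables, and $R_n=\sqrt{q\log(ep/q)/N}+(t/N)^\gamma$.
\item[(iii)] Condition \ref{Cg} holds with $k\le2$, $\x$ is uniform on $\{-1,1\}^p$, and $R_n=(\log p/N)^\gamma$.
\end{enumerate}
\end{theorem}

In this range, Theorem \ref{T3}(i) is optimal jointly in $n,p,q,\delta,\alpha$ and $M_k$. Theorem \ref{T3}(ii) is optimal up to the factor $\log(e/\ua)$, which is constant at a fixed level. Theorem \ref{T4}(iii) shows that the scale structure is the source of the gain. For $q=1$ and $k<2$, it changes the optimal rate from $(\log p/N)^{1-1/k}$ to $\sqrt{\log p/N}$.

To compare with the ultrahigh dimensional regime of ZYZ, fix $\alpha$, $M_k\ge M_0$ and $\delta$, and let $q\log(ep/q)\asymp n^\theta$ with $0<\theta<1$. In the variance heterogeneity model with an intercept, the rate $\sqrt{q\log(ep/q)/n}$ is attainable if and only if
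\[
k\ge\frac{2}{1+\theta}.
\]
Thus the required number of moments decreases towards one as the dimension grows.

Our bounds concern Algorithm 1, and we make no new claim about the folded concave estimator of ZYZ. Like their theoretical tuning, ours uses the moment order and bounds on the sparsity, the error moments and the design constants. We do not address adaptation to these quantities, and we do not know whether the factor $\log(e/\ua)$ is needed in Theorem \ref{T3}(ii).

\section{Appendix}

Put $\dn{\bu}=\|\bu\|_2+\|\bu\|_1/\sqrt q$ and $\mathcal K=\{\bu:\dn{\bu}\le6\|\bu\|_2\}$. For a unit vector $\bu$, Condition \ref{Cx} gives $\E|\x^\top\bu|^j\le j!\kappa_0^j$ for all integers $j\ge1$. The Paley--Zygmund inequality then gives, for every $\bu$,
\begin{equation}\label{sb}
\Pb(|\x^\top\bu|\ge2c_1\|\bu\|_2)\ge c_2,\qquad \E|\x^\top\bu|\ge8c_3\|\bu\|_2 .
\end{equation}
The constants are chosen in the order $K_1,K_2,K_3,K_4$, and then $c_0<1$ is taken sufficiently small. Note that $\sqrt{d/n}\le r_n\le s_n$ when $r_n\le1$.

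\medskip\noindent\textbf{Proof of Theorem \ref{T1}.}
Let $\mu_\pm=\E\sqrt{\eta_\pm}\in(0,1]$. By \eqref{bal}, $\E\eta_\pm\ge\ua$. H\"older's inequality between the exponents $1/2$ and $k$ gives $(\E\eta_\pm)^{2k-1}\le\mu_\pm^{2(k-1)}M_k$. Hence
\[
(\E\eta_\pm/\mu_\pm^2)^{k-1}\le M_k/(\E\eta_\pm)^k\le H^{k-1},
\]
so $V\le H$. The rest of the proof uses only $H\ge\max(V,1/\ua)$. This implies $\mu_\pm^{-2}\le H/\ua\le H^2$.

Set $a^*=\mu_-/\mu_+-1$ if $\mu_-\ge\mu_+$, and $a^*=1-\mu_+/\mu_-$ otherwise. Then $\E h_{a^*}(\eta)=0$ and $1+a^*_\pm\le1/\mu_\pm$. Consequently $|a^*|\le H-1$ and $\E h_{a^*}(\eta)^2\le2V\le2H$. Choose $a^\circ\in\mathcal G$ with $|a^\circ-a^*|\le r_n$. By \eqref{hom},
\[
|\E\{h_{a^\circ}(\epsilon)\mid\x\}|\le r_n\sqrt{\sigma(\x)},\qquad
\E\{h_{a^\circ}(\epsilon)^2\mid\x\}\le(4H+2r_n^2)\sigma(\x)\le5H\sigma(\x).
\]
The clipping level is $B=r_nn/d=H/r_n$. The theorem follows from $|[s]_B|\le|s|$ and $|s-[s]_B|\le s^2/B$. \qed

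\begin{lemma}\label{Lemp}
Let $(\x_i,\zeta_i)$, $i\le n$, be independent copies of $(\x,\zeta)$. Suppose Condition \ref{Cx} holds, $|\zeta|\le B$, and $\|\E(\zeta^2\mid\x)\|_{L_2}\le v^2$. Then, with probability at least $1-e^{-d}$,
\[
|(\Pn-\E)\,\zeta\,(\x^\top\bu)_+|\le K\big(v\sqrt{d/n}+Bd/n\big)\dn{\bu}\qquad\text{for all }\bu\in\R^p .
\]
\end{lemma}

\begin{proof}
Let $W$ be $n$ times the supremum of the left side over $\dn{\bu}\le1$. By homogeneity it suffices to bound $W$. Let $\varsigma_i$ be independent random signs, and put $S=\sum_i\varsigma_i\zeta_i\x_i$.

We have $\zeta_i(\x_i^\top\bu)_+=f_i(\zeta_i\x_i^\top\bu)$, where $f_i(s)=\max(s,0)$ if $\zeta_i\ge0$ and $f_i(s)=\min(s,0)$ otherwise. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
\[
\E\Phi\Big(\tfrac12\sup_{z}\Big|\sum_i\varsigma_if_i(z_i)\Big|\Big)\le\E\Phi\Big(\sup_{z}\Big|\sum_i\varsigma_iz_i\Big|\Big)
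\]
for convex increasing $\Phi$, contractions $f_i$ vanishing at zero, and $z$ ranging over a bounded set. Together with symmetrization, it gives
\[
\E e^{sW/8}\le\E\exp\Big(\frac s2\sup_{\dn{\bu}\le1}|S^\top\bu|\Big),\qquad s>0 .
\]

Let $Q$ index the $q$ largest coordinates of $S$ in absolute value. The others are at most $\|S_Q\|_2/\sqrt q$ in absolute value, so $|S^\top\bu|\le\|S_Q\|_2\dn{\bu}$. Taking a $1/2$-net of the unit sphere on each support of size $q$, we obtain a set $\mathcal U$ of at most $\binom pq5^q\le e^{3d}$ unit vectors with $\|S_Q\|_2\le2\max_{\bu\in\mathcal U}S^\top\bu$.

For a unit vector $\bu$ and $j\ge2$, the Cauchy--Schwarz inequality and $(2j)!\le4^j(j!)^2$ give $\E|\zeta\x^\top\bu|^j\le B^{j-2}v^2j!(2\kappa_0)^j$. Therefore $\E e^{sS^\top\bu}\le\exp(8n\kappa_0^2v^2s^2)$ if $4\kappa_0Bs\le1$. Take $s=(4\kappa_0)^{-1}\min\{1/B,\sqrt{d/n}/v\}$. Then $\E e^{sW/8}\le e^{4d}$, and Markov's inequality gives $W\le40d/s$ with probability at least $1-e^{-d}$.
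\end{proof}

Let $\vartheta=32\kappa_0^2/c_3^2$ and $I=\I(|\epsilon|\le\vartheta)$. Both error conditions imply $\E|\epsilon|\le1$.

\begin{lemma}\label{Ldes}
Suppose Condition \ref{Cx} holds, $\E|\epsilon|\le1$ and $r_n\le c_0$. On an event $\mathcal E_0$ of probability at least $1-2\delta$, all $\bu\in\mathcal K$ satisfy
\begin{gather}
\Pn I(\x^\top\bu)_+\ge\Pn(\x^\top\bu)_+-c_3\|\bu\|_2/2,\label{d1}\\
7c_3\|\bu\|_2\le\Pn|\x^\top\bu|\le(\kappa_0+c_3)\|\bu\|_2,\qquad |(\Pn-\E)\x^\top\bu|\le c_3\|\bu\|_2 .\label{d2}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lemp} with $\zeta=1$ and with $\zeta=I$. For small $c_0$, both deviations are at most $c_3\|\bu\|_2/8$ on $\mathcal K$. The Cauchy--Schwarz and Markov inequalities give
\[
\E(1-I)|\x^\top\bu|\le\sqrt{2/\vartheta}\,\kappa_0\|\bu\|_2=c_3\|\bu\|_2/4 .
\]
This proves \eqref{d1}. For \eqref{d2}, use the deviation bound at $\bu$ and $-\bu$, together with \eqref{sb} and $\E|\x^\top\bu|\le\kappa_0\|\bu\|_2$.
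\end{proof}

We next record the curvature of the losses. Let $\chi(s)=s^2/(1+|s|)$. This function is even and convex, and
\[
\tfrac12\min(s^2,|s|)\le\chi(s)\le\min(s^2,|s|).
\]
On $[-\vartheta-1,\vartheta+1]$, the functions $\xi$ and $h_a$, $a\in\mathcal G$, are bounded by $2H(\vartheta+1)$. Both clipping levels are at least $H/r_n$, so for small $c_0$ there is no clipping on this interval. All difference quotients there are at least $\kappa=1/(2\sqrt{\vartheta+1})$. By monotonicity, if $g$ is $g_E$ or any $g_a$, then
\begin{equation}\label{curv}
\mathcal D(e):=e\{g(\epsilon)-g(\epsilon-e)\}\ge\kappa I\chi(e)\qquad\text{for all }e\in\R .
\end{equation}

\begin{lemma}\label{Llasso}
Let $(g,r)=(g_{a^\circ},r_n)$ under Condition \ref{Cs}, or $(g,r)=(g_E,s_n)$ under Condition \ref{Cg}. Suppose Condition \ref{Cx} holds and $r\le c_0$. On an event $\mathcal E_1$ of probability at least $1-\delta$,
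\begin{equation}\label{score}
|\Pn g(\epsilon)(\x^\top\bu)_+|\le K_1r\dn{\bu}\qquad\text{for all }\bu .
\end{equation}
On $\mathcal E_0\cap\mathcal E_1$, the error $\Delta=\hat\bb(g,r)-\bb^*$ satisfies
\begin{equation}\label{fit}
\dn{\Delta}\le K_2r,\qquad \Pn\mathcal D(\x^\top\Delta)\le K_2r^2 .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $|g|\le B=rn/d$. We first show that
\begin{equation}\label{bv}
\|\E\{g(\epsilon)\mid\x\}\|_{L_2}\le6r,\qquad \|\E\{g(\epsilon)^2\mid\x\}\|_{L_2}\le5r^2n/d .
\end{equation}
In the first case this follows from Theorem \ref{T1}, since $H=r_n^2n/d$.

In the second case let $\bar k=\min(k,2)$, so that $\gamma=1-1/\bar k$. By \eqref{bal} and Condition \ref{Cg}, $\E(|\xi(\epsilon)|\mid\x)\le2$ and $\E(|\xi(\epsilon)|^k\mid\x)\le H^{k-1}$. Using H\"older's inequality when $k>2$, we get
\begin{equation}\label{xim}
\E(|\xi(\epsilon)|^{\bar k}\mid\x)\le2H^{\bar k-1}.
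\end{equation}
Here $B=H(N/d)^{1/\bar k}$ and $\E\{\xi(\epsilon)\mid\x\}=0$. The conditional mean of $g(\epsilon)$ is thus at most $2(H/B)^{\bar k-1}=2r$ in absolute value. Its conditional second moment is at most $2H^{\bar k-1}B^{2-\bar k}=2rB$. This proves \eqref{bv}.

Lemma \ref{Lemp} and the Cauchy--Schwarz inequality now give \eqref{score}, which fixes $K_1$.

Let $D=\|\Delta\|_2$ and $\lambda=4K_1r/\sqrt q$. Applying \eqref{score} to $\pm\Delta$ gives $\Pn g(\epsilon)\x^\top\Delta\le\lambda(\sqrt qD+\|\Delta\|_1)/2$. The optimality condition for \eqref{lasso} gives
\[
\Pn g(\epsilon-\x^\top\Delta)\x^\top\Delta\ge\lambda(\|\Delta_{A^c}\|_1-\|\Delta_A\|_1).
\]
Subtracting, and using $\|\Delta_A\|_1\le\sqrt qD$, we obtain
\begin{equation}\label{basic}
\Pn\mathcal D(\x^\top\Delta)+\frac\lambda2\|\Delta_{A^c}\|_1\le2\lambda\sqrt qD=8K_1rD .
\end{equation}
Since $\mathcal D\ge0$, it follows that $\|\Delta_{A^c}\|_1\le4\sqrt qD$, so $\Delta\in\mathcal K$. By \eqref{d1} and \eqref{d2}, $\Pn I|\x^\top\Delta|\ge6c_3D$. Then \eqref{curv}, Jensen's inequality and \eqref{basic} give $\kappa\chi(6c_3D)\le8K_1rD$. If $8K_1c_0\le3\kappa c_3$, this implies $D\le4K_1r/(9\kappa c_3^2)$. Together with $\Delta\in\mathcal K$ and \eqref{basic}, this proves \eqref{fit}.
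\end{proof}

The score $g_a$ is not Lipschitz at zero, so the $\ell_2$ bound alone does not control the tests well enough. The following inequality lets us use the second bound in \eqref{fit} instead.

\begin{lemma}\label{Lmid}
Let $g$ be nondecreasing and satisfy \eqref{curv}. For all $e\in\R$ and $w\ge0$, both
\[
w\{g(\epsilon-e+w/2)-g(\epsilon)\}\qquad\text{and}\qquad w\{g(\epsilon)-g(\epsilon-e-w/2)\}
\]
are at least $4\kappa I\chi(w/4)-8\mathcal D(e)$.
\end{lemma}

\begin{proof}
Consider the first expression. If $e\le w/4$, it is at least
\[
w\{g(\epsilon+w/4)-g(\epsilon)\}=4\mathcal D(-w/4)\ge4\kappa I\chi(w/4).
\]
If $e>w/4$, it is at least $-w\{g(\epsilon)-g(\epsilon-e)\}\ge-4\mathcal D(e)$. In that case we also have $4\kappa I\chi(w/4)\le4\mathcal D(e)$, which gives the claim. For the second expression, replace $g(s)$, $\epsilon$ and $e$ by $-g(-s)$, $-\epsilon$ and $-e$. This leaves $I$ and the value of $\mathcal D(e)$ unchanged.
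\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}.}
We work on $\mathcal E_0\cap\mathcal E_1$. Part (ii) and the error bound in (i) are contained in Lemma \ref{Llasso}.

Take $K_3\ge\max(K_2,1)$. Let $a<b$ be kept in Step 1, and put $\bu=\hat\bb_a-\hat\bb_b$ and $D=\|\bu\|_2$. Separating the $q$ largest coordinates of each fit gives $\|\bu\|_1\le\sqrt{2q}D+2K_2\sqrt q\,r_n$. Hence
\begin{equation}\label{cone}
D>K_3r_n\quad\Longrightarrow\quad\bu\in\mathcal K .
\end{equation}

\emph{Part (i).} Let $\Delta=\hat\bb_{a^\circ}-\bb^*$. By \eqref{fit}, $\|\Delta_{A^c}\|_1\le K_2\sqrt q\,r_n$, so $a^\circ$ is kept in Step 1. Consider a crossing pair $a<b$ that contains $a^\circ$. Put $g=g_{a^\circ}$, $e=\x^\top\Delta$ and $w=(\x^\top\bu)_+$. By \eqref{cone} and \eqref{d1}, $\Pn Iw\ge c_3D/2$. By \eqref{cone} and \eqref{score}, $|\Pn wg(\epsilon)|\le6K_1r_nD$.

If $a=a^\circ$, then $T_{ab}=\Pn w\,g(\epsilon-e+w/2)$. Lemma \ref{Lmid}, Jensen's inequality and \eqref{fit} give
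\[
T_{ab}\ge\Gamma:=4\kappa\chi(c_3D/8)-8K_2r_n^2-6K_1r_nD .
\]
If $b=a^\circ$, then $g_a\le g$ pointwise, and the second half of Lemma \ref{Lmid} gives
\[
T_{ab}\le\Pn w\,g(\epsilon-e-w/2)\le-\Gamma .
\]
Since $D>K_3r_n\ge r_n$,
\[
\Gamma/D\ge2\kappa\min\{c_3^2K_3r_n/64,\ c_3/8\}-(8K_2+6K_1)r_n .
\]
This is positive if $K_3$ is large and $c_0$ is small. In both cases the other member of the pair is marked. Thus $a^\circ$ survives.

\emph{Part (iii).} Two survivors cannot cross, since one of them would be marked. So if $D>K_3r_n$, then $\Pn(\x^\top\bu)_+<c_3D$. By \eqref{cone} and \eqref{d2},
\[
5c_3D\le\Pn|\x^\top\bu|-2\Pn(\x^\top\bu)_+=-\Pn\x^\top\bu\le(\kappa_0+c_3)D .
\]
This is \eqref{line}. If $\E\x=0$, it contradicts the last inequality in \eqref{d2}. \qed

\begin{lemma}\label{Lcal}
In the setting of Theorem \ref{T2}(i) or (ii), condition on a first half of the sample for which Theorem \ref{T2}(iii) holds. With conditional probability at least $1-\delta$,
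\[
\|\hat\bb-\bb^*\|_2\le K\log(e/\ua)\Big(\min_{\bb\in\mathcal C}\|\bb-\bb^*\|_2+\rho\Big).
\]
\end{lemma}

\begin{proof}
\emph{Number of blocks.} Consider the points of $\mathcal C'\setminus\{\hat\bb_E\}$ in a ball of radius $D\ge\rho$. By \eqref{line}, their values of $\Pn\x^\top\bb$ are $5c_3\rho$-separated and lie in an interval of length $2(\kappa_0+c_3)D$. Hence $\nu\le KD/\rho$ in every match, and $J\le Kt\log(eD/\rho)$. Since $\gamma\le1/2$ and $J\ge t$,
\begin{equation}\label{J}
(J/N)^\gamma\le(t/N)^\gamma\sqrt{J/t}\le K\rho\sqrt{\log(eD/\rho)} .
\end{equation}
We also have $\nu\le4n$ and $1\le t\le c_0^2n$. So the block size $m=\lfloor n/J\rfloor$ exceeds any prescribed constant if $c_0$ is small. In particular $m\ge n/(2J)$.

\emph{One match.} Let $\bb^\dagger$ be a point of $\mathcal C'$ nearest to $\bb^*$, at distance $D_0$. By maximality of $\mathcal C'$, $D_0\le\min_{\bb\in\mathcal C}\|\bb-\bb^*\|_2+\rho$. Consider its match with a point $\bb'$ at distance
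\begin{equation}\label{far}
D\ge K_4\{\log(e/\ua)D_0+\rho\}.
\end{equation}
Exchanging the players changes the sign of $Z$, so we may take $\bu=\bb'-\bb^\dagger$. Put $z=\x^\top(\bb^\dagger-\bb^*)$. The residual at the midpoint is $\epsilon-z-\x^\top\bu/2$. When $w(\x)\ne0$, we have $w(\x)(z+\x^\top\bu/2)\ge c_1D-|z|$. Since the slopes of $\xi$ lie in $[1,1/\ua]$,
\begin{equation}\label{Z}
Z\le w(\x)\xi(\epsilon)-c_1D|w(\x)|+|z|+\ua^{-1}(|z|-c_1D)_+ .
\end{equation}
We bound the block averages of these terms in turn.

The first term has mean zero. Its absolute moment of order $\bar k$ is at most $2H^{\bar k-1}$. Under Condition \ref{Cg} this is \eqref{xim}. Under Condition \ref{Cs}, apply \eqref{xim} to $\eta$ and use $\E\sigma(\x)^{\bar k}\le1$. For independent centered variables and $1\le\bar k\le2$, von Bahr and Esseen (1965) proved that $\E|\sum X_i|^{\bar k}\le2\sum\E|X_i|^{\bar k}$. So the block average of the first term has $L_1$ norm at most $4(H/m)^\gamma\le6(J/N)^\gamma$.

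By \eqref{sb}, $\E|w(\x)|\ge c_2$. The block average of $|w(\x)|$ is within $m^{-1/2}$ of its mean in $L_1$.

Finally, $\E|z|\le\kappa_0D_0$ and $\E(|z|-c_1D)_+\le2\kappa_0D_0\exp\{-c_1D/(\kappa_0D_0)\}$, both being zero if $D_0=0$. If $K_4\ge\kappa_0/c_1$, the last two terms of \eqref{Z} therefore have total mean at most $3\kappa_0D_0$.

By Markov's inequality, a block average of $Z$ is nonnegative with probability at most
\[
\frac{6(J/N)^\gamma+c_1Dm^{-1/2}+3\kappa_0D_0}{c_1c_2D}.
\]
By \eqref{J} and \eqref{far}, this is at most $e^{-4}$ for large $K_4$ and small $c_0$. The blocks are independent, so $\bb^\dagger$ loses with probability at most $2^Je^{-2J}\le e^{-J}\le\delta/(2\nu)^2$.

\emph{All matches.} In the match with the $j$th nearest neighbor of $\bb^\dagger$ we have $\nu\ge j$, and $\sum_j(2j)^{-2}<1$. So with probability at least $1-\delta$, the point $\bb^\dagger$ wins every match satisfying \eqref{far}. If $\hat\bb\ne\bb^\dagger$, one of the two beats the other. Hence
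\[
\|\hat\bb-\bb^\dagger\|_2\le\max\{\operatorname{rad}(\hat\bb),\operatorname{rad}(\bb^\dagger)\}=\operatorname{rad}(\bb^\dagger)\le K_4\{\log(e/\ua)D_0+\rho\}.
\]
The triangle inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T3}.}
If $\E\x=0$, Theorem \ref{T2}(i) and (iii) place every surviving fit within $(K_2+K_3)r_n$ of $\bb^*$. The proofs of these two statements use $M_k$ only through Theorem \ref{T1}, whose bounds need only $H\ge\max(V,1/\ua)$. This proves (i).

For (ii), combine Theorem \ref{T2}(i) with Lemma \ref{Lcal}, and note that $\sqrt{t/N}\le(t/N)^\gamma$. For (iii), combine Theorem \ref{T2}(ii) with Lemma \ref{Lcal}, and note that $\rho\le(K_3+1)s_n$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{T4}.}
In this proof $c,c',C$ depend only on $k$. Replacing $Y$ by $-Y$ if necessary, assume $\alpha\ge1/2$, and write $\tau=1-\alpha$. We use two standard testing bounds (Tsybakov, 2009, Chapter 2).
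\begin{itemize}
\item Fano's inequality: if each of $M$ laws has Kullback--Leibler divergence at most $b$ from a common reference law, then every test has maximal error probability at least $1-(b+\log2)/\log M$.
\item Le Cam's inequality: for two laws with Hellinger affinity $\mathcal A$, every test has maximal error probability at least $\mathcal A^2/4$.
\end{itemize}

\emph{Part (i).} Let $U\sim\mathcal N(1,1)$, so that $\E U_+\ge1$ and $\E U_-/\E U_+<0.1$. Put
\[
\pi=\frac{(2\E|U|^k)^{1/(k-1)}}{H},\qquad L=\frac{\tau}{\pi\E U_+},\qquad \ell=\frac{\alpha-\tau\E U_-/\E U_+}{1-\pi}.
\]
We have $\tau H\ge M_k^{1/(k-1)}$. So for large $M_0$, $\pi\le1/2$, $L\ge1$ and $0.45\le\ell\le2$. Let $\eta=-\ell$ with probability $1-\pi$, and $\eta=LU$ otherwise. Then $\E\eta_+=\tau$, $\E\eta_-=\alpha$, and $\E|\eta|^k\le2^k+M_k/2\le M_k$. Thus $\eta$ meets Condition \ref{Cs}.

Let $\|\bb^*\|_2=\omega\le1$ and $u=\x^\top\bb^*$. Let $\langle u\rangle$ be the point of $(\ell/2)\mathbb Z$ nearest to $u$, and define
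\[
\sigma(\x)=\frac34+\frac{u-\langle u\rangle}{\ell}\in\Big[\frac12,1\Big].
\]
Given $\x$, the response equals $\langle u\rangle-3\ell/4$ with probability $1-\pi$. Otherwise it has the law $F_u=\mathcal N(u+\sigma(\x)L,\sigma(\x)^2L^2)$. Since $|u-\langle u\rangle|\le|u|$ and $L\ge1$, we have $\mathrm{KL}(F_u\|F_0)\le Cu^2$.

For $j\ne0$, $p_j=\Pb(\langle u\rangle=j\ell/2)\le e^{-cj^2/\omega^2}$. Use $-p_j\log p_j\le2\sqrt{p_j}$ and $-p_0\log p_0\le1-p_0$. It follows that the entropy of $\langle u\rangle$ and $\Pb(\langle u\rangle\ne0)$ are both at most $Ce^{-c/\omega^2}$. This is at most $C\omega^2/H$ whenever $\omega^2\le c'/\log(eH)$ with $c'$ small. The assumption on $N$ ensures this for both choices of $\omega$ below.

Let $G$ be the marginal law of $\langle u\rangle-3\ell/4$, which depends on $\bb^*$ only through $\omega$. As the reference law, take $Y$ independent of $\x$ with law $(1-\pi)G+\pi F_0$. By convexity, the divergence of one observation from this law is at most the entropy of $\langle u\rangle$ plus $C\pi\omega^2$. For the whole sample it is at most $CN\omega^2$.

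Put $d_0=q\log(ep/q)$. Suppose $d_0$ exceeds a large universal constant. The sparse Varshamov--Gilbert bound (Massart, 2007, Lemma 4.10), applied with sparsity $\min(q,\lfloor p/4\rfloor)$, gives at least $e^{cd_0}\ge16$ unit vectors that are $q$-sparse and $1/2$-separated. Multiply them by $\omega=\sqrt{c'd_0/N}$. For small $c'$, Fano's inequality shows that the error is at least $\omega/4$ with probability at least $1/2$ in one of these models.

Next compare $\bb^*=0$, for which $\sigma\equiv3/4$, with $\bb^*=\omega\mathbf e_1$, where $\omega=\sqrt{c't/N}$. When $\langle u\rangle=0$, the two conditional laws have the same atom. The squared Hellinger distance for one observation is therefore at most $2\Pb(\langle u\rangle\ne0)+C\pi\omega^2\le C\omega^2/H$. By Le Cam's inequality, in one of the two models the error is at least $\omega/2$ with probability at least
\[
\tfrac14e^{-CN\omega^2}\ge\tfrac14\sqrt\delta\ge\delta .
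\]
This also covers bounded $d_0$, since $t\ge1$. The larger of the two lower bounds proves (i).

\emph{Part (ii).} Applying (i) to the Gaussian coordinates gives the lower bound $c\sqrt{d/N}$. It remains to obtain $c(t/N)^\gamma$ for $k\le2$. We adapt the two-point construction for the mean in Devroye et al.\ (2016).

Let $P_0$ put mass $\tau$ at $1/2$ and mass $\alpha$ at $-1/2$. Its expectile is zero. For $0<\pi\le1/H$, define
\[
s=\frac{(\pi H)^{1-1/k}}{16},\qquad z=\frac{2s\tau(1-\pi)}{\pi}.
\]
Let $P_1$ be the mixture of $P_0$, with weight $1-\pi$, and the point mass at $s+z$, with weight $\pi$. Since $\E_{P_0}\xi(Y-s)=-2s$, the expectile of $P_1$ is $s$. By \eqref{bal},
\[
\E_{P_1}|Y-s|=(1-\pi)(1/2+s)\in[1/4,1].
\]
Moreover,
\[
\E_{P_1}|Y-s|^k\le1+\pi^{1-k}(2s\tau)^k=1+8^{-k}M_k .
\]
If $M_0\ge2\cdot4^k$, both laws define models satisfying Condition \ref{Cs}, with constant $\sigma$, zero slopes, and intercepts $0$ and $s$.

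Take $\pi=t/(8n)$. Then $P_1^{\otimes2n}\ge(1-\pi)^{2n}P_0^{\otimes2n}\ge\sqrt\delta\,P_0^{\otimes2n}$. The two error probabilities of any test thus sum to at least $\sqrt\delta$. In one of the models, the estimation error is at least $s/2\ge c(t/N)^\gamma$ with probability at least $\sqrt\delta/2\ge\delta$.

\emph{Part (iii).} Use the same $P_0$ and $P_1$ with $\pi=\log p/(16n)$. This is at most $1/H$ because $\log p\le d\le N$. In model $j\in\{1,\dots,p\}$, let $Y+s/2$ have conditional law $P_0$ if $x_j=-1$ and $P_1$ if $x_j=1$. Then $\bb^*=(s/2)\mathbf e_j$, and Condition \ref{Cg} holds by the moment bounds above.

As the reference law, take $Y+s/2\sim P_1$ independently of $\x$. Since $\mathrm{KL}(P_0\|P_1)\le-\log(1-\pi)\le2\pi$, the divergence for the whole sample is at most $(\log p)/4$. As $p\ge4$, Fano's inequality gives a maximal testing error of at least $1/4$. The parameters are $s/\sqrt2$ apart and $s\ge c(\log p/N)^\gamma$, which proves (iii). \qed

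\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aigner, D.J., Amemiya, T., Poirier, D.J. (1976). On the estimation of production frontiers: maximum likelihood estimation of the parameters of a discontinuous density function. \emph{Internat. Econom. Rev.} 17.
\item Bellec, P.C., Lecu\'e, G., Tsybakov, A.B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\item Breckling, J., Chambers, R. (1988). M-quantiles. \emph{Biometrika} 75.
\item Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. \emph{Statist. Probab. Lett.} 29.
\item Daouia, A., Girard, S., Stupfler, G. (2019). Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. \emph{Bernoulli} 25.
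\item Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. \emph{Ann. Statist.} 44.
\item Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, Y., Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\item Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45.
\item Lugosi, G., Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22.
\item Man, R., Tan, K.M., Wang, Z., Zhou, W.-X. (2024). Retire: robust expectile regression in high dimensions. \emph{J. Econometrics} 239.
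\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.
\item Sun, Q., Zhou, W.-X., Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115.
\item Tajdini, A., Lee, J.C.H., Scarlett, J., Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.
\item Wang, L., Zheng, C., Zhou, W., Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. \emph{Statist. Sinica} 31.
\item Yao, Q., Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. \emph{J. Nonparametr. Statist.} 6.
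\item Zhao, J., Yan, G., Zhang, Y. (2019). Robust estimation and shrinkage in ultrahigh dimensional expectile regression with heavy tails and variance heterogeneity. arXiv:1909.09302.
\item Zhou, K., Zhang, X., Zhang, W., Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\end{list}}

\end{document}
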